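# FACT-RFM converges, but almost never to FACT: the limits of a feature learning iteration with the quadratic kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Features at Convergence Theorem (FACT) is an identity satisfied by the weights of any model at a critical point of its weight-decayed loss. Boix-Adsera, Mallinar, Simon and Belkin turned it into a kernel algorithm, FACT-RFM, which is a fixed-point iteration for this identity. We ask whether the iteration finds a solution. For inner-product kernels, we show that it decreases the regularized loss on every dataset if and only if the kernel has degree at most two. For the quadratic kernel with scalar labels, it converges on every dataset and from every initialization. However, for almost every dataset and initialization, its limit violates FACT unless the limit is zero or has full rank. Full rank is also excluded when there are fewer than $d(d+2)/4$ samples in dimension $d$. The cause is that the learned subspace stops moving too early. Finally, we give a smoothed and damped update that converges for every polynomial kernel, and whose limit satisfies FACT to any prescribed accuracy.

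## 1 Introduction

Recursive Feature Machines (RFMs) [2] learn representations by alternating between kernel regression and an update of a feature matrix $M=W^\top W$. The original update comes from the Neural Feature Ansatz (NFA), an empirical relation between $M$ and the average gradient outer product (AGOP). Boix-Adsera et al. [1] replaced the NFA by an exact stationarity identity, $W^\top W=\mathsf{FACT}$. Their algorithm, FACT-RFM, performs well on tabular data, learns sparse parities, and groks modular arithmetic.

The motivation for FACT-RFM is that its underlying identity is a theorem. But that theorem concerns critical points, and it does not say that the iteration reaches one. This leads to our question:

> *Do the features at convergence of FACT-RFM satisfy the Features at Convergence Theorem?*

**Our main result is that, with the quadratic kernel, FACT-RFM always converges, but the low-rank features it learns almost never satisfy FACT.** We study the geometrically averaged update, which [1] uses for parities and modular arithmetic. Our contributions are as follows.

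1. **We classify the inner-product kernels for which FACT-RFM is a descent method.** They are the kernels of degree at most two. From degree four on, there are orbits of period two. We also find an instability on sparse parities with the Gaussian kernel; see Section 3.

2. **We prove that the iterates converge for the quadratic kernel with scalar labels.** No assumption on the data or initialization is needed. The limit is a two-layer quadratic network, and on whitened data it satisfies the NFA exactly; see Section 4.

3. **We prove that nonzero low-rank limits violate FACT for almost every dataset and initialization.** From the identity initialization, there is also an open set of datasets on which the NFA is exact at the limit while $\mathsf{FACT}$ is nearly uncorrelated with $M$; see Section 5.

4. **We repair the iteration.** For any polynomial kernel and vector labels, a closed-form modification converges and reaches FACT residual $2\epsilon$ within $O(\epsilon^{-3})$ steps; see Section 6.

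### 1.1 Related literature

**Convergence of RFMs.** Linear RFMs are forms of iteratively reweighted least squares (IRLS), and their smoothed versions inherit its convergence theory [3, 4, 5]. For the linear kernel, the update that we study is essentially that of Argyriou, Evgeniou and Pontil [6], and we borrow their smoothing. For nonlinear kernels, Zhu et al. [7, 8] give statistical guarantees for a bounded number of steps on random data. The "derivative norm" statistic of [7] is the diagonal of our matrix $G$ below. Follain and Bach [9] use alternating minimization for a different penalty, and Li and Ruan [10] prove subsequential convergence of a gradient flow on $M$. The view of RFM as an approximate loss minimizer appears in [1, 11]. We know of no earlier theorem giving convergence of the iterates of a nonlinear-kernel RFM on arbitrary data.

**Stalling of reweighted least squares.** The closest precedent for our negative result is Krämer [12, Example 3.11]. He gives an instance on which log-determinant IRLS converges to a non-stationary limit when its smoothing decays too quickly. Other failures of IRLS are constructed in [13]. These are particular instances, whereas our theorem covers almost every instance in every dimension $d\ge2$. Superlinear decay of small weights is classical for sparse vectors [14].

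**Techniques.** With the quadratic kernel, FACT-RFM resembles IRLS with two-sided weights [15, 16]. Majorization by the AM–GM inequality is standard in geometric programming [17], and we use a matrix version of it. We also adapt the Łojasiewicz argument of [18] and the saddle-avoidance argument of [19]. The main new tool is a volume estimate near singular feature matrices, where the usual stable manifold theorem does not apply.

## 2 Training setup and background

**Training setup.** The data are $(x_i,y_i)_{i\in[n]}$, with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^c$. The ridge is $\lambda>0$, and we put $\beta=n\lambda$. Unless stated otherwise, the kernel is $k(x^\top Mx')$, where $M\succeq0$ and $k(t)=\sum_{j\ge0}k_jt^j$ is entire with $k_j\ge0$. Let $K_M$ be the Gram matrix, and let $\alpha=(K_M+\beta I)^{-1}Y$ have rows $\alpha_i$. The fitted predictor is $\hat f(x)=\sum_ik(x^\top Mx_i)\alpha_i$.

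We write $\|\cdot\|$ for the operator norm, $A^+$ for the pseudoinverse, and $m_1(M)\ge\dots\ge m_d(M)$ for the eigenvalues of $M$.

**FACT and FACT-RFM.** By [1, Lemma F.1],
$$\mathsf{FACT}(M)=MG(M),\qquad G(M):=\sum_{i,l}k'(x_i^\top Mx_l)\langle\alpha_i,\alpha_l\rangle\,x_ix_l^\top\succeq0 .$$
The geometrically averaged update of [1] is $W\leftarrow(\mathsf{FACT}\,M^2\,\mathsf{FACT}^\top)^{1/8}$. In terms of $M=W^\top W$, it reads
$$M_{t+1}=\Phi(M_t),\qquad \Phi(M):=\big(MG(M)M\big)^{1/2}.\tag{FACT-RFM}$$
The NFA with exponent $s$ is the relation $M\propto\mathsf{AGOP}^s$, where $\mathsf{AGOP}=\frac1n\sum_i\nabla\hat f(x_i)\nabla\hat f(x_i)^\top$.

**The loss.** Define
$$\Psi(M)=\operatorname{tr}\,Y^\top(K_M+\beta I)^{-1}Y,\qquad J(M)=\Psi(M)+\operatorname{tr}M .$$
The optimal value of kernel ridge regression is $\frac\lambda2\Psi(M)$. So $\frac\lambda2J(W^\top W)$ is the training loss with weight decay on $W$. The function $J$ is analytic near the positive semidefinite cone, and $\nabla J=I-G$.

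Call $M$ a *FACT solution* if $\mathsf{FACT}(M)=M$. This says that $W$ is a critical point of $J(W^\top W)$. It differs from the fixed-point equation of the algorithm:
$$\text{FACT solution: } M(G-I)=0,\qquad\qquad\text{fixed point: } M(G-I)M=0 .$$
The two are identified in [1, Section 4.2], and they are equivalent when $M$ is invertible. At singular $M$ the second is weaker. The issue is whether the dynamics select the extra fixed points.

## 3 FACT-RFM is a descent method exactly up to degree two

We prove the descent inequality in a form that will also cover the repaired update. Put $J_\epsilon(M)=J(M)+\epsilon^2\operatorname{tr}M^{-1}$.

**Lemma 3.1 (Descent inequality).** *Let $p\ge2$ be an integer and suppose $\deg k\le p$. For $M\succ0$ and $\epsilon>0$, set*
$$N=(MG(M)M+\epsilon^2I)^{1/2},\qquad M'=\big(1-\tfrac2p\big)M+\tfrac2pN .$$
*Then $J_\epsilon(M)-J_\epsilon(M')\ge\frac1p\|(N-M)M^{-1/2}\|_F^2$.*

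*Proof.* Let $W=M^{1/2}$. In primal form, kernel ridge regression says
$$\Psi(M)=\min_{(T_j)}\ \frac1\beta\sum_i\Big\|\sum_{j\le p}\sqrt{k_j}\,\langle T_j,(Wx_i)^{\otimes j}\rangle-y_i\Big\|^2+\sum_{j\le p}\|T_j\|_F^2,$$
where $T_j\in(\mathbb R^d)^{\otimes j}\otimes\mathbb R^c$. The minimizer is $T_j=\sqrt{k_j}\sum_i(Wx_i)^{\otimes j}\otimes\alpha_i$. For a symmetric matrix $H$, let $H_{(s)}$ denote its action on the $s$-th tensor factor. Expanding $T_j$ gives
$$\sum_j\sum_{s=1}^j\langle T_j,H_{(s)}T_j\rangle=\operatorname{tr}(H\,WGW).\tag{3.1}$$

At $M'$, the same predictor has coefficients $(M'^{-1/2}W)^{\otimes j}T_j$. With $A=WM'^{-1}W$, it follows that
$$\Psi(M')-\Psi(M)\le\sum_j\langle T_j,(A^{\otimes j}-I)T_j\rangle .$$
In an eigenbasis of $A$, the AM–GM inequality gives $A^{\otimes j}-I\preceq\frac1p\sum_{s=1}^j(A^p-I)_{(s)}$ for $j\le p$. The case $j=1$ also bounds $\operatorname{tr}M'^{-1}-\operatorname{tr}M^{-1}=\operatorname{tr}[(A-I)M^{-1}]$. By (3.1),
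$$J_\epsilon(M')-J_\epsilon(M)\le\tfrac1p\operatorname{tr}\big[(A^p-I)(WGW+\epsilon^2M^{-1})\big]+\tfrac2p\operatorname{tr}(N-M).$$

Let $B=W^{-1}NW^{-1}$. Then $WGW+\epsilon^2M^{-1}=BMB$ and $A^{-1}=(1-\frac2p)I+\frac2pB$. The scalar inequality $1-\frac2p+\frac2pb\ge b^{2/p}$ gives $A^p\preceq B^{-2}$. Since $\operatorname{tr}(B^{-2}BMB)=\operatorname{tr}M$ and $\operatorname{tr}(BMB)=\operatorname{tr}(NM^{-1}N)$, the right side is at most
$$\tfrac1p\big[2\operatorname{tr}N-\operatorname{tr}M-\operatorname{tr}(NM^{-1}N)\big]=-\tfrac1p\|(N-M)M^{-1/2}\|_F^2.\qquad\square$$

**Theorem 3.2 (Degree threshold).**

*(a) If $\deg k\le2$, then FACT-RFM never increases $J$. More precisely, for every dataset and every $M\succeq0$,*
$$\|\Phi(M)-M\|_F^2\le2\|M\|\,\big(J(M)-J(\Phi(M))\big).\tag{3.2}$$

*(b) If $k_p>0$ for some $p\ge3$, there are a dataset and $\lambda>0$ for which the first step from $M_0=I$ increases $J$.*

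*(c) If $k_p>0$ for some $p\ge4$, there are a dataset and $\lambda>0$ for which the orbit of $M_0=I$ has period exactly two.*

Part (a) follows from Lemma 3.1 with $p=2$, by letting $\epsilon\to0$ and extending to singular $M$ by continuity.

**Proof intuition for (b) and (c).** In one dimension, fitting a monomial of degree $p$ costs $\Psi(m)\propto m^{-p}$. Then $\Phi(m)\propto m^{(1-p)/2}$, whose fixed point is repelling when $p>3$. Appendix A gives the proof.

**Remark 3.3 (The role of geometric averaging).** The unaveraged update of [1] is $M\leftarrow(\mathsf{FACT}\,\mathsf{FACT}^\top)^{1/2}$. In the same example it behaves like $m\mapsto m^{-p}$, and Appendix A shows that it has period-two orbits already for the quadratic kernel.

It is reported in [1] that FACT-RFM becomes unstable on sparse parities if it is run past convergence. On the full hypercube, an instability of this kind can be computed exactly.

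**Proposition 3.4 (Sparse parities).** *Use the Gaussian kernel $\exp(-\frac\gamma4(x-x')^\top M(x-x'))$ on all of $\{\pm1\}^d$, with the parity of the first $\ell<d$ coordinates as label. The averaged update preserves the family $\operatorname{diag}(mI_\ell,m'I_{d-\ell})$, on which $\hat f=\varphi y$ for some $\varphi\in[0,1)$.*

*Let $\operatorname{diag}(mI_\ell,0)$ be a FACT solution with $\varphi\ge0.95$. Such a solution exists for every $\gamma>0$ when $\lambda$ is small. It is linearly unstable if $\ell\ge5$, or if $\ell=4$ and $\gamma m\le0.45$.*

The proof, also in Appendix A, finds two mechanisms. For small $\gamma m$, the relevant weights overshoot. For large $\gamma m$, symmetrizing $\mathsf{FACT}$ discards a negative sign and amplifies the irrelevant coordinates.

## 4 With the quadratic kernel, FACT-RFM always converges

In Sections 4 and 5 we take $k(t)=t^2$ and scalar labels. Define $S=S(M)=\sum_i\alpha_ix_ix_i^\top$. Then
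$$\hat f(x)=x^\top MSMx,\qquad G=2SMS,\qquad \Phi(M)^2=2MSMSM.\tag{4.1}$$

**Theorem 4.1 (Convergence).** *For every dataset, every $\lambda>0$ and every $M_0\succeq0$, we have $\sum_t\|M_{t+1}-M_t\|_F<\infty$. In particular, $M_t$ converges to a fixed point $M_\infty$ of $\Phi$.*

The usual proof for descent methods needs the step length to control the gradient, and this fails near singular matrices. Instead we show that the range of $M_t$ stabilizes very quickly. Since $\|\alpha\|\le\|y\|/\beta$, we may fix $\sigma>0$ with $\|S(M)\|\le\sigma$ for all $M\succeq0$. Put
$$\pi_j(M)=(2\sigma^2)^j\,m_1(M)\cdots m_j(M),\qquad\delta_t=2^{-(3/2)^t}.$$
Let $P_r(M)$ be the orthogonal projection onto a choice of top $r$ eigenvectors of $M$.

**Lemma 4.2 (Collapse and freezing).** *For $M\succeq0$, $1\le j\le d$ and $0<r<d$,*
$$\pi_j(\Phi(M))\le\pi_j(M)^{3/2},\tag{4.2}$$
$$m_r(\Phi(M))\,\|P_r(\Phi(M))-P_r(M)\|\le\sigma\sqrt{2\|M\|}\ m_{r+1}(M).\tag{4.3}$$
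*Suppose an orbit has $\pi_{r+1}(M_0)\le\frac12$ and $C^{-1}\le m_r(M_t)\le m_1(M_t)\le C$ for all $t$. Then there is an orthogonal projection $P$ of rank $r$ such that*
$$\|P_r(M_t)-P\|+\|M_t-PM_tP\|\le C'\delta_t,\tag{4.4}$$
*where $C'$ depends only on $C,\sigma,d$.*

*Proof.* The product $m_1\cdots m_j$ is the norm of the exterior power $\wedge^jM$. By (4.1), $\|\wedge^j\Phi(M)\|^2\le(2\sigma^2)^j\|\wedge^jM\|^3$, which is (4.2).

Next,
$$m_r(\Phi(M))^2\,P_r(\Phi(M))\preceq\Phi(M)^2=MGM\preceq2\sigma^2\|M\|\,M^2 .$$
Evaluate this on unit vectors in the kernel of $P_r(M)$. Orthogonal projections of equal rank satisfy $\|P'-P\|=\|P'(I-P)\|$, so we obtain (4.3).

Along the given orbit, (4.2) yields $\pi_{r+1}(M_t)\le\delta_t$, and so $m_{r+1}(M_t)=O(\delta_t)$. Summing (4.3) and using $\sum_{s\ge t}\delta_s=O(\delta_t)$ proves (4.4). $\square$

Appendix B completes the proof of Theorem 4.1 by applying the Łojasiewicz inequality on the frozen subspace.

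We next identify the limit. Consider the two-layer network $f(x)=\sum_ja_j(w_j^\top x)^2$. Up to the factor $\lambda/2$, its weight-decayed loss is
$$\mathcal N=\beta^{-1}\sum_i(f(x_i)-y_i)^2+\sum_j\big(a_j^2+\|w_j\|^2\big).$$

**Proposition 4.3 (Fixed points are networks).** *Let $M$ be a fixed point of $\Phi$, and let $P$ project onto its range. Let $Z=M^{1/2}SM^{1/2}$ have nonzero eigenvalues $z_j$, with orthonormal eigenvectors $v_j$.*

*(a) We have $M=2Z^2$, $PSP=\frac12Z^+$, and $\mathsf{FACT}-M=4Z^3S(I-P)$.*

*(b) The network with $a_j=z_j$ and $w_j=\sqrt2|z_j|v_j$ computes $\hat f$ and has feature matrix $M$. It is a critical point of $\mathcal N$ if and only if $(I-P)SP=0$, which holds if and only if $M$ is a FACT solution.*

*(c) If $\Sigma:=\frac1n\sum_ix_ix_i^\top=I$, then $\mathsf{AGOP}=2M^3$. Thus the NFA holds with exponent $1/3$.*

*Proof.* With $W=M^{1/2}$, the fixed-point equation is $WMW=2WZ^2W$. Both $M$ and $Z$ are supported on the range of $W$, so $M=2Z^2$. Hence $PSP=W^+ZW^+=\frac12Z^+$ and $MSM=2Z^3$. Therefore $\mathsf{FACT}=4Z^3S$ and $\mathsf{FACT}\cdot P=M$. This proves (a).

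The network has $\sum_ja_jw_jw_j^\top=2Z^3$ and $\sum_jw_jw_j^\top=M$. Using $y_i-\hat f(x_i)=\beta\alpha_i$, its gradient is
$$\partial_{a_j}\mathcal N=2a_j-2w_j^\top Sw_j=0,\qquad\partial_{w_j}\mathcal N=2w_j-4a_jSw_j=-4a_j(I-P)Sw_j .$$
This proves (b). Finally, $\mathsf{AGOP}=16Z^3\Sigma Z^3$, which gives (c). $\square$

So FACT-RFM finds a network that is stationary with respect to moving its neurons *within* their span. FACT additionally requires stationarity with respect to rotating that span.

## 5 The limit almost never satisfies FACT

**Theorem 5.1 (Generic failure of FACT).** *Fix $d\ge2$, $n\ge1$ and $\lambda>0$. For Lebesgue-almost every dataset, the following hold for almost every $M_0\succ0$.*

*(a) If $0<\operatorname{rank}M_\infty<d$, then $\mathsf{FACT}(M_\infty)\ne M_\infty$.*

*(b) If $n<d(d+2)/4$, then $\operatorname{rank}M_\infty<d$. Hence $M_\infty$ is either zero or violates FACT.*

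By Theorem 3.2, the limit is nonzero whenever $J(M_0)<J(0)=\|y\|^2/\beta$. This holds, for example, if $K_{M_0}$ is invertible, $y\neq0$ and $\lambda$ is small. In that case nonzero FACT solutions exist, since a global minimizer of $J$ is one. In the regime of (b), the algorithm misses all of them.

**Proof intuition.** A generic dataset has finitely many FACT solutions. Suppose that a set of initializations of positive measure converges to a nonzero singular one. By Lemma 4.2, the leading eigenspaces of these iterates are within $O(\delta_t)$ of a single subspace. The iterates therefore occupy doubly exponentially small volume for the scale-invariant measure
$$d\nu=\frac{dM}{\prod_{i\le j}(m_i+m_j)} .$$
On the other hand, we show that the Jacobian of $\Phi$ with respect to $\nu$ is bounded below near the solution, however ill-conditioned $M$ is. So this volume can shrink only exponentially, which is a contradiction. For (b), a dimension count shows that every full-rank fixed point is unstable. The formal proof is in Appendix C.

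**Remark 5.2 (Symmetrized FACT).** At a fixed point, $E=\mathsf{FACT}-M$ satisfies $EM=0$. Hence $\mathsf{FACT}\,\mathsf{FACT}^\top=M^2+EE^\top$, and the symmetrized identity $M=(\mathsf{FACT}\,\mathsf{FACT}^\top)^{1/2}$ fails whenever FACT does.

Theorem 5.1 applies to an arbitrarily small random perturbation of the identity, but it does not bound the size of the violation. The next result starts exactly at the identity and makes the violation extreme. It reverses the separation of [1, Theorem 6.1], in which FACT holds and the NFA fails. Write $\operatorname{corr}(A,B)=\langle A,B\rangle/(\|A\|_F\|B\|_F)$.

**Theorem 5.3 (The NFA holds while FACT is uncorrelated).** *Let $n=d=2$, $\lambda=\frac12$ and $M_0=I$. For every $\epsilon>0$, there is a nonempty open set of datasets on which, at the limit,*
$$|\operatorname{corr}(\mathsf{FACT},M_\infty)|<\epsilon\qquad\text{and}\qquad\operatorname{corr}(\mathsf{AGOP}^s,M_\infty)=1\ \text{ for all }s>0 .$$

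*Proof.* Take $x_1=(1,0)$, $x_2=(1,R)$ and $y=(3,\frac32)$. At $M_0=I$ we have $\alpha=(\frac32,0)$, so $M_1=\frac3{\sqrt2}e_1e_1^\top$. On multiples $me_1e_1^\top$, the update is
$$m\mapsto\phi(m)=\frac{9m^{3/2}}{\sqrt2\,(2m^2+1)} .$$
Here $\phi(2)=2$, and $|d\log\phi/d\log m|\le\frac12$ for $m\ge1$. So $\phi$ maps $[1,4]$ into $[\sqrt2,2\sqrt2]$, and $M_\infty=2e_1e_1^\top$. At the limit, $\alpha=(1,-\frac12)$ and
$$\mathsf{FACT}=\begin{pmatrix}2&-2R\\0&0\end{pmatrix},\qquad\operatorname{corr}(\mathsf{FACT},M_\infty)=\frac1{\sqrt{1+R^2}} .$$
Fix $R$ so that this is less than $\epsilon$.

Now perturb the dataset, and let $o(1)$ denote quantities that vanish with the perturbation, uniformly in $t$. Since $\det M_1=o(1)$, inequality (4.2) gives $\sum_{t\ge1}\det M_t=o(1)$. Suppose that $m_1(M_s)\in[1,4]$ for $1\le s\le t$. Summing (4.3) gives $M_t=m_1(M_t)e_1e_1^\top+o(1)$. By continuity, $m_1(M_{t+1})=\phi(m_1(M_t))+o(1)\in[1,4]$.

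By induction this holds for all $t$. The limit therefore has rank one and equals $2e_1e_1^\top+o(1)$, so the bound on the correlation persists. Because $Z$ has rank one, $\mathsf{AGOP}=16Z^3\Sigma Z^3$ is a positive multiple of $M_\infty$. $\square$

## 6 A smoothed and damped update reaches FACT to any accuracy

We have found two obstacles: the subspace freezes, and kernels of high degree overshoot. Smoothing removes the first and damping removes the second. For $\deg k\le p$ with $p\ge2$, consider
$$M_{t+1}=\big(1-\tfrac2p\big)M_t+\tfrac2p\big(\mathsf{FACT}(M_t)\,M_t+\epsilon^2I\big)^{1/2}.\tag{6.1}$$

**Theorem 6.1.** *Take any dataset, with labels in $\mathbb R^c$, and any $\lambda,\epsilon>0$. Let $M_0\succeq\epsilon I$ and $J_0=J_\epsilon(M_0)$. The iterates (6.1) converge, and their limit satisfies*
$$\|\mathsf{FACT}(M_\infty)-M_\infty\|\le\epsilon,\qquad G(M_\infty)\prec I .$$
*Moreover, $\|\mathsf{FACT}(M_t)-M_t\|\le2\epsilon$ for some $t\le(pJ_0/\epsilon)^3$.*

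*Proof.* Let $N_t$ be the square root in (6.1), and let $\Delta_t=\|(N_t-M_t)M_t^{-1/2}\|_F^2$. Since $N_t\succeq\epsilon I$, Lemma 3.1 gives $\epsilon I\preceq M_t\preceq J_0I$ and $\sum_t\Delta_t\le pJ_0$. On this compact set, the decrease of $J_\epsilon$ is at least a constant times $\|M_{t+1}-M_t\|_F^2$. Also,
$$\nabla J_\epsilon(M_t)=M_t^{-1}(M_t^2-N_t^2)M_t^{-1}=O(\|M_{t+1}-M_t\|_F).$$
Lemma B.1, applied to $g=J_\epsilon$ and $A_t=M_t$, gives convergence. At the limit $I-G=\epsilon^2M^{-2}$. Hence $M-\mathsf{FACT}=\epsilon^2M^{-1}$, which has norm at most $\epsilon$.

For the rate, write
$$\mathsf{FACT}(M_t)-M_t=N_t(N_t-M_t)M_t^{-1}+(N_t-M_t)-\epsilon^2M_t^{-1}.$$
We have $\|N_t\|\le\frac p2\|M_{t+1}\|\le\frac p2J_0$ and $\epsilon\le J_0$. So the norm of the right side is at most $pJ_0\sqrt{\Delta_t/\epsilon}+\epsilon$. Finally, some $t\le(pJ_0/\epsilon)^3$ has $\Delta_t\le\epsilon^3/(pJ_0)^2$. $\square$

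**Remark 6.2.** Fix $M_0\succ0$ and let $\epsilon\to0$. The limits in Theorem 6.1 stay bounded, and each of their cluster points is an exact FACT solution with $J\le J(M_0)$. Thus, whenever the unsmoothed limit violates FACT, the limits $t\to\infty$ and $\epsilon\to0$ do not commute.

## 7 Discussion

With the quadratic kernel, FACT-RFM decreases the intended loss without a step size, always converges, and produces a two-layer network. The cubic expression $MSMSM$ explains both its convergence and its failure. It removes weak directions doubly exponentially fast, and the learned subspace can rotate only as fast as those directions allow. Stationarity is therefore reached only inside that subspace.

These results have limitations. They concern the update as written in [1], without normalizing $M$, and they say nothing about test error. Theorems 4.1 and 5.1 require the kernel $t^2$ and scalar labels. For vector labels we prove descent, but we prove convergence only with smoothing. We do not know whether Theorem 5.1 holds for almost every dataset from exactly $M_0=I$. We also leave open whether the undamped iteration always converges for cubic kernels, where descent fails.

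## Appendix A. Proofs for Section 3

### Proof of Theorem 3.2(b,c) and Remark 3.3

**1. Isolate one monomial.** Let $j_1<\dots<j_n=p$ be the indices $j\le p$ with $k_j>0$. Take $d=1$ and, for $\delta,\kappa>0$, set
$$x_i=\delta i,\qquad y_i=\kappa\sqrt{k_p/p}\ x_i^p,\qquad\beta=\delta^{2p+2}.$$
The matrix $V=(x_i^{j_l})_{i,l}$ is invertible by Descartes' rule of signs, and $\|V^{-1}\|=O(\delta^{-p})$. The terms of $k$ of degree greater than $p$ contribute $O(\delta^{2p+2})$ to $K_m$. Therefore
$$V^{-1}(K_m+\beta I)V^{-\top}=\operatorname{diag}(k_{j_l}m^{j_l})+O(\delta^2),$$
uniformly for $m$ in compact subsets of $\mathbb C$.

As $\delta\to0$, it follows that $\Psi(m)\to\kappa^2m^{-p}/p$ locally uniformly on $\mathbb C\setminus\{0\}$, together with all derivatives. Hence $\Phi(m)=m\sqrt{-\Psi'(m)}$ tends to $\kappa m^{(1-p)/2}$ in $C^1$ on compact subsets of $(0,\infty)$.

**2. Increase the loss.** The difference $J(\Phi(1))-J(1)$ tends to $\kappa^{2-p}/p+\kappa-\kappa^2/p-1$. For $p\ge3$, this is positive when $\kappa$ is small. This proves (b).

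**3. Find a cycle.** Let $p\ge4$ and $\kappa=1$. For small $\delta$, the map $\Phi$ has a fixed point near $1$ with slope less than $-1$. A point $b$ slightly to its left satisfies $\Phi(\Phi(b))<b<\Phi(b)$.

Let $z$ be the largest fixed point of $\Phi\circ\Phi$ in $[0,b]$. It exists because $\Phi(0)=0$. On $(z,b]$ we have $\Phi(\Phi(m))<m$. So $\Phi$ has no fixed point there, and hence $\Phi(m)>m$ there. If $\Phi(z)=z$, then $m$ slightly above $z$ would satisfy $m<\Phi(m)<\Phi(\Phi(m))$, a contradiction. Thus $z>0$ has period exactly two.

Replacing $(x_i,y_i)$ by $(\sqrt z\,x_i,\ y_i/\sqrt z)$ changes the update to $m\mapsto\Phi(zm)/z$. The orbit of $1$ then has period two, which proves (c).

The unaveraged update $m\mapsto-m\Psi'(m)$ tends to $\kappa^2m^{-p}$. Step 3 therefore applies to it for every $p\ge2$. $\square$

### Proof of Proposition 3.4

Symmetrizing the sum in [1, Lemma F.1] gives $\mathsf{FACT}=MG$, where
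$$G=-\nabla\Psi=-\frac\gamma4\sum_{i,j}(K_M)_{ij}\,\alpha_i\alpha_j\,(x_i-x_j)(x_i-x_j)^\top .$$
For diagonal $M$, the kernel factors over the coordinates. Putting $u_j=\gamma M_{jj}$, we get
$$K_My=n\mu y,\qquad\mu=\prod_{j\le\ell}\frac{1-e^{-u_j}}2\prod_{j>\ell}\frac{1+e^{-u_j}}2 .$$
Hence $\varphi=\mu/(\mu+\lambda)$ and $\Psi=1/(\mu+\lambda)$. Sign-flip symmetry makes $G$ diagonal, with
$$G_{jj}=\frac{\gamma\mu}{(\mu+\lambda)^2}\cdot\begin{cases}(e^{u_j}-1)^{-1},&j\le\ell,\\-(e^{u_j}+1)^{-1},&j>\ell.\end{cases}$$
The averaged update is $M_{jj}\leftarrow M_{jj}|G_{jj}|^{1/2}$, which preserves the stated family.

Put $u=\gamma m$. A point $(m,0)$ with $m>0$ is a FACT solution exactly when $G_{11}=1$. At $\lambda=0$, the formula for $G_{11}$ decreases strictly from $\infty$ to $0$ as $u$ increases. For small $\lambda$ there is therefore a nearby root, at which $\varphi$ is close to $1$.

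At any such solution, the Jacobian in $(m,m')$ is triangular. With $q(u)=u/(e^u-1)$, its eigenvalues are
$$1-\tfrac12\Big[u+\big((2\varphi-1)\ell+1\big)q(u)\Big]\qquad\text{and}\qquad\sqrt{(e^u-1)/2}.$$
If $u>\log3$, the second exceeds $1$.

Suppose $u\le\log3$, $\ell\ge5$ and $\varphi\ge0.95$. The bracket is at least $u+5.5q(u)$. This function decreases on $(0,\log3]$, since $q$ is convex and $q'(\log3)<-0.32$. So the bracket is at least $3.75\log3>4$, and the first eigenvalue is less than $-1$.

For $\ell=4$ and $u\le0.45$, the bound $q(u)\ge1-u/2$ shows that the bracket is at least $4.6-1.3u>4$. $\square$

## Appendix B. Proof of Theorem 4.1, convergence for the quadratic kernel

We need the argument of [18] with small error terms.

**Lemma B.1.** *Let $g$ be real analytic on an open set, and let $A_t$ stay in a compact subset of it. Let $e_t\downarrow0$ and $s_t\ge0$. Suppose that, for some constants $g_*$ and $C$,*
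$$|g(A_t)-g_*-e_t|\le C\delta_t,\qquad s_t^2\le C(e_t-e_{t+1}),\qquad\|\nabla g(A_t)\|\le C(s_t+\delta_t).$$
*Then $\sum_ts_t<\infty$.*

*Proof.* The Łojasiewicz inequality states that each point $A_*$ has a neighborhood on which $|g-g(A_*)|^\theta\le C_1\|\nabla g\|$, for some $\theta\in[\frac12,1)$ and $C_1$. The cluster set of $(A_t)$ is compact, and $g=g_*$ on it. A finite cover gives $\theta<1$ and $C_2$ such that $e_t^\theta\le C_2(s_t+\delta_t^\theta)$ for large $t$.

The terms with $s_t\le\delta_t^\theta$ have a finite sum. For the remaining large $t$ we have $e_t>0$, and concavity gives
$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)\frac{e_t-e_{t+1}}{e_t^\theta}\ge\frac{1-\theta}{2CC_2}\,s_t .$$
The left side is nonnegative for all $t$ and telescopes. $\square$

**1. Find the limiting rank.** By Theorem 3.2(a), $J(M_t)$ decreases to a limit $J_\infty$, and $\operatorname{tr}M_t\le J(M_0)$. Set $\pi_0=1$, and let $r$ be the largest index such that $\pi_r(M_t)\ge1$ for all $t$. If $r<d$, then (4.2) gives $\pi_{r+1}(M_t)\to0$. After shifting time, we may assume $\pi_{r+1}(M_0)\le\frac12$.

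If $r=0$, then $\|M_t\|=O(\delta_t)$ and we are done. Otherwise $m_r(M_t)$ is bounded below. Lemma 4.2 gives a rank-$r$ projection $P$ with $M_t=PM_tP+O(\delta_t)$. When $r=d$, take $P=I$.

**2. Work on the frozen subspace.** Let $g$ be the restriction of $J$ to matrices supported on the range of $P$, and let $A_t=PM_tP$. For large $t$, the $A_t$ stay in a compact set of positive definite operators on this range. Put $e_t=J(M_t)-J_\infty$ and $s_t=\|M_{t+1}-M_t\|_F$.

The first hypothesis of Lemma B.1 holds because $J$ is locally Lipschitz, and the second is (3.2). For the third,
$$P(M_t^2-M_{t+1}^2)P=PM_t\big(I-G(M_t)\big)M_tP=A_t\nabla g(A_t)A_t+O(\delta_t).$$
The left side is $O(s_t)$, and $A_t$ has a uniformly bounded inverse on the range of $P$. Hence $\sum_ts_t<\infty$. The limit is a fixed point because $\Phi$ is continuous. $\square$

## Appendix C. Proof of Theorem 5.1, generic failure of FACT

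**Setup.** Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, and let $D=d(d+1)/2$ be its dimension. We use three standard facts about semialgebraic sets and maps [20]:

- Maps do not increase dimension, and injections preserve it.
- If all fibers of a map have dimension at most $a$, the domain has dimension at most $a$ plus that of the image. The same holds with "at least" for the nonempty fibers.
- The number of connected components of the fibers of a map is uniformly bounded.

**1. Differentiate the update.** For $M\succeq0$, put $W=M^{1/2}$ and $Z=WSW$. Define linear maps on $\mathbb S$ by
$$\mathcal LE=ZE+EZ,\qquad\mathcal CE=Z^2E+ZEZ+EZ^2,\qquad\mathcal UE=(x_i^\top WEWx_i)_{i\in[n]} .$$
Then $K_M=\mathcal U\mathcal U^*$. Let $\mathcal R=\mathcal U^*(K_M+\beta I)^{-1}\mathcal U$.

Let $M\succ0$ vary in the direction $\dot M=WEW$. Then $\dot K_M\alpha=\mathcal U\mathcal LE$. It follows that $\dot\alpha=-(K_M+\beta I)^{-1}\mathcal U\mathcal LE$ and $W\dot SW=\mathcal U^*\dot\alpha=-\mathcal R\mathcal LE$. For $F(M):=\Phi(M)^2=2MSMSM$, the product rule gives
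$$\dot F=2W\big[(\mathcal C-\mathcal L\mathcal R\mathcal L)E\big]W.\tag{C.1}$$

In an eigenbasis of $Z$, the map $\mathcal L$ multiplies the $(i,j)$ entry by $z_i+z_j$. The map $\mathcal C$ multiplies it by
$$z_i^2+z_iz_j+z_j^2\ \ge\ \tfrac34\max\{z_i^2,\ z_j^2,\ (z_i+z_j)^2\}.\tag{C.2}$$
So $\mathcal T:=\mathcal L\mathcal C^+\mathcal L$ has norm at most $\frac43$ and satisfies $\mathcal T\mathcal C=\mathcal L^2$. Define $h(M)=\det(I-\mathcal T\mathcal R)$. When $M$ and $Z$ are invertible, (C.1) gives
$$\det F'(M)=2^D\,h(M)\det\mathcal C.\tag{C.3}$$

We claim that $h$ is continuous at every fixed point $M_*$, including singular ones. Let $V$ be the range of $M_*$, and use stars for objects evaluated at $M_*$. Every $E$ in the range of $\mathcal R_*$ is supported on $V$. By Proposition 4.3(a), $Z_*$ is invertible on $V$, so $E=\mathcal C_*E'$ for some $E'$. As $M\to M_*$,
$$\mathcal TE=\mathcal L^2E'+\mathcal T(\mathcal C_*-\mathcal C)E'\ \longrightarrow\ \mathcal L_*^2E'=\mathcal T_*E .$$
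Since $\mathcal T$ is bounded and $\mathcal R\to\mathcal R_*$, we get $\mathcal T\mathcal R\to\mathcal T_*\mathcal R_*$. This proves the claim.

**2. Exclude a null set of datasets.** We show that almost every dataset has finitely many FACT solutions. We also show that each nonzero solution has $h\ne0$ and, if $n\ge d$, has $\det S\ne0$.

Let $q=nd+n$ be the dimension of the space of datasets. Regard $\alpha\in\mathbb R^n$ as a free variable, with $S=\sum_i\alpha_ix_ix_i^\top$. For $1\le r\le d$, let $\mathcal I_r$ be the semialgebraic set of triples $(X,\alpha,V)$ in which $V$ is an $r$-dimensional subspace with $SV=V$. Writing $P$ for the projection onto $V$, associate to such a triple
$$M=\tfrac12\big((PSP)^+\big)^2,\qquad y=(K_M+\beta I)\alpha .$$
Then $2MSMS=M$, so $M$ is a FACT solution for $(X,y)$. By Proposition 4.3, every FACT solution of rank $r$ arises in this way.

Fix $V$, and let $H=(I-P)HP$ range over a space of dimension $r(d-r)$. For $(X,\alpha,V)\in\mathcal I_r$, consider the map
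$$(X,\alpha,H)\mapsto\big(((I+H)x_i)_i,\ \alpha\big)\in\mathbb R^q .$$
It changes $S$ to $S'=(I+H)S(I+H)^\top$. We have $PS'P=PSP$ and $(I-P)S'P=H\,PSP$. So $H$ can be recovered from the image, and the map is injective. The fiber of $\mathcal I_r$ over $V$ therefore has dimension at most $q-r(d-r)$. The Grassmannian has dimension $r(d-r)$, so $\dim\mathcal I_r\le q$. Consequently the map from $\mathcal I_r$ to datasets has finite fibers outside a set of dimension less than $q$.

Also $\det S'=\det S$, and for $n\ge d$ this is a nonzero polynomial on $\mathbb R^q$. The same count then gives $\dim(\mathcal I_r\cap\{\det S=0\})<q$.

Finally, $\mathcal I_r$ is a union of rays $\{(X,\alpha/s,V):s>0\}$, indexed by a set of dimension at most $q-1$. Along a ray, $Z$ scales by $s$ and $\mathcal U$ scales by $s^2$. So $\mathcal T$ is constant, while $\mathcal R$ is rational in $s$ and tends to zero as $s\to0$. Thus $h$ is a nonzero rational function of $s$, with finitely many zeros. Hence $\dim(\mathcal I_r\cap\{h=0\})<q$.

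We discard the images of these lower-dimensional sets. If $n\ge d$, we also discard the datasets for which $S(0)=\beta^{-1}\sum_iy_ix_ix_i^\top$ is singular. Fix a remaining dataset and a nonzero FACT solution $M_*$. It suffices to show that the basin $\{M_0\succ0:M_\infty=M_*\}$ is null whenever $M_*$ is singular or $n<d(d+2)/4$. This also gives (b), because every full-rank fixed point is a FACT solution.

**3. Dispose of the case $n<d$.** By (4.1), the ranges of $M_1,M_2,\dots$ and of $M_\infty$ lie in $M_0\operatorname{span}(x_i)$. Fix a nonzero $v$ in the range of $M_*$. Convergence to $M_*$ forces $M_0^{-1}v\in\operatorname{span}(x_i)$, which is a nontrivial linear condition on $M_0^{-1}$. So the basin is null. From now on, assume $n\ge d$.

**4. Show that preimages of null sets are null.** At $M=sI$ with $s$ small, $S$ is invertible and $h$ is close to $1$. By (C.3), the analytic function $\det S\cdot\det F'$ is not identically zero on the positive definite cone. Off its zero set, which is null, $\Phi$ is a local diffeomorphism into that cone. So preimages of null sets under $\Phi$ and its iterates are null. In particular, for almost every $M_0$ all iterates are positive definite.

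**5. Bound the Jacobian from below.** Let $w(M)=\prod_{i\le j}(m_i+m_j)$, so that $d\nu=dM/w(M)$. This is the determinant of $E\mapsto ME+EM$ on $\mathbb S$. For a matrix $A$ with singular values $s_1\ge\dots\ge s_d$, define
$$\Pi(A)=\prod_{j=1}^d\|\wedge^jA\|=\prod_{i\le j}\max(s_i,s_j).$$
The function $\Pi$ is submultiplicative and homogeneous of degree $D$. Moreover $\Pi(M)\le w(M)\le2^D\Pi(M)$, and (C.2) gives $\det\mathcal C\ge(3/4)^D\Pi(Z)^2$.

Suppose that $M$ and $N=\Phi(M)$ are positive definite. Since $N^2=2WZ^2W$,
$$w(N)^2\le4^D\Pi(N^2)\le8^D\,\Pi(M)\,\Pi(Z)^2 .$$
Differentiating $\Phi(M)^2=F(M)$ gives $\det\Phi'(M)=\det F'(M)/w(N)$. By (C.3), the Jacobian of $\Phi$ with respect to $\nu$ is therefore
$$|\det\Phi'(M)|\,\frac{w(M)}{w(N)}=\frac{2^D|h(M)|\,\det\mathcal C\ w(M)}{w(N)^2}\ \ge\ \Big(\frac3{16}\Big)^D|h(M)|.\tag{C.4}$$

**6. Show that singular solutions have null basins.** Let $M_*$ have rank $r$ with $0<r<d$, and let $P$ project onto its range. Suppose its basin has positive measure. By Step 4, Egorov's theorem and inner regularity, there is a compact set $\Omega_0$ of positive measure on which all iterates are positive definite and converge uniformly to $M_*$.

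Let $\Omega_{t+1}=\Phi(\Omega_t)$. These sets are compact, and they have positive measure by Step 4. After shifting time, we may assume that all of them lie in any prescribed neighborhood of $M_*$. By Steps 1 and 2, we can choose this neighborhood so that $|h|$, $|\det S|$ and $m_r$ are bounded below by positive constants, $m_1$ is bounded above, and $\pi_{r+1}\le\frac12$.

*Lower bound on the volume.* Points of $\Omega_t$ are regular for $\Phi$, so they are isolated in their fibers. Since $\Phi$ is semialgebraic, it is at most $b$-to-one on $\Omega_t$, with $b$ independent of $t$. The area formula and (C.4) give a constant $\kappa>0$ such that
$$\nu(\Omega_t)\ge\kappa^t\,\nu(\Omega_0)>0.\tag{C.5}$$

*Upper bound on the volume.* Lemma 4.2 applies uniformly to orbits starting in $\Omega_0$, and their limiting projection is $P$. So $\|P_r(M)-P\|\le C\delta_t$ on $\Omega_t$. By (4.1),
$$\det M_{t+1}=2^{d/2}\,|\det S(M_t)|\,(\det M_t)^{3/2}.$$
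Since $\det M$ is bounded below on $\Omega_0$, this gives $\log\det M\ge-C(3/2)^t$ on $\Omega_t$. The eigenvalues are bounded above, so each $\log m_i$ lies in an interval of length $O((3/2)^t)$.

Write $M=U\operatorname{diag}(m_i)U^\top$, and let $dU$ be Haar measure on the orthogonal group. The Weyl integration formula gives
$$d\nu=C_d\prod_{i<j}\frac{m_i-m_j}{m_i+m_j}\ \prod_id\log m_i\ dU\ \le\ C_d\prod_id\log m_i\ dU .$$
A ball of radius $\delta$ in the Grassmannian has measure $O(\delta^{r(d-r)})$. Hence
$$\nu(\Omega_t)\le C\,(3/2)^{dt}\ 2^{-r(d-r)(3/2)^t}.$$
For large $t$ this contradicts (C.5), which proves (a).

**7. Show that full-rank solutions are unstable.** Let $M_*\succ0$ and $n<d(d+2)/4$. At $M_*$ we have $\Phi(M)=M=2Z^2$. Put $\mathcal BE=Z^2E+EZ^2$. Differentiating $\Phi(M)^2=F(M)$ and using (C.1) shows that $\Phi'(M_*)$ is similar to
$$\mathcal B^{-1}(\mathcal C-\mathcal L\mathcal R\mathcal L).$$
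Here $\mathcal B$ is positive definite, and $\mathcal C-\mathcal L\mathcal R\mathcal L$ is self-adjoint.

Let $Z$ have $d_+$ positive and $d_-$ negative eigenvalues. The symmetric matrices that are block diagonal for this splitting form a space of dimension
$$\tfrac12d_+(d_++1)+\tfrac12d_-(d_-+1)\ \ge\ \tfrac14d(d+2)\ >\ n .$$
Some nonzero $E$ in this space therefore satisfies $\mathcal U\mathcal LE=0$. For this $E$,
$$\langle E,(\mathcal C-\mathcal L\mathcal R\mathcal L)E\rangle-\langle E,\mathcal BE\rangle=\sum_{i,j}z_iz_jE_{ij}^2>0 .$$
So $\Phi'(M_*)$ has an eigenvalue greater than $1$. It is also invertible, because $h(M_*)\ne0$.

We now apply the center-stable manifold theorem [21, Theorem III.7]. At a fixed point of a $C^1$ local diffeomorphism with an eigenvalue of modulus greater than one, all forward orbits that stay in a sufficiently small neighborhood lie in a $C^1$ disc of positive codimension. The basin of $M_*$ is contained in the union of the iterated preimages of this disc. By Step 4 it is null, which proves (b). $\square$
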